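# The Optimal Speed of Feasible Tatonnement Processes for Resource Allocation in Networks With Separable Valuations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many rounds a network manager needs to find an efficient allocation when agents report only on rates that the network can carry simultaneously. The best-estimate process of Farhadi, Golestani, and Teneketzis is of this kind. We assume that valuations are concave, nondecreasing, and additive across routes, and that agents follow the process. On networks with $P$ routes, deterministic processes of this kind need $\min\{1/\varepsilon,P^{1/3}\}$ rounds in the worst case, up to factors polylogarithmic in $P/\varepsilon$, to secure a fraction $1-\varepsilon$ of the optimal welfare. The upper bounds hold for every topology, need no bound on curvature, and use one marginal valuation per route in each round. The lower bound allows arbitrarily long messages. In contrast, $O(\log^2(P/\varepsilon))$ rounds suffice if agents report demands at posted link prices, whether or not these demands can be served. All bounds count rounds and leave the manager's computation unrestricted.**

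***Index Terms*—Dynamic stability, feasibility, network resource allocation, round complexity, surrogate optimization.**

## I. Introduction

A network manager who does not know how agents value bandwidth has to find out by asking them. Mechanisms with short messages do this through a tatonnement, in which messages are revised until they settle at a Nash equilibrium (NE). The equilibrium is of little use if the revisions take too long.

Farhadi, Golestani, and Teneketzis [1] made the existence of a convergent tatonnement a design requirement. They also required every intermediate allocation to respect the link capacities. In their best-estimate (BE) process, the manager maximizes a surrogate welfare function, and each agent responds with her marginal valuations at the rates she receives. They prove convergence for valuations that are additive across routes, under two further conditions. Every link must carry a single-link route, and an inequality must tie the derivatives of the valuations to an index of the network [1, (26)].

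The BE process learns only from rate vectors that the network can carry. We call every process with this property *feasible*. The restriction is unavoidable when an agent discovers what a rate is worth only by using it. It leads to two questions.

- (Q1) How fast can a feasible process converge on an arbitrary network, with no condition on curvature?
- (Q2) How much speed is lost by learning only from feasible rates?

We answer both questions, up to logarithmic factors, for valuations that are additive across routes.

### A. Review of Related Literature

Logarithmic surrogates originate with Kelly *et al.* [2] and were adapted to strategic agents in [3] and [4]. Stability as a goal of mechanism design is developed in [5]. Planning procedures that move through feasible allocations go back to Heal [6] and to Drèze and de la Vallée Poussin [7].

Apart from [1], the closest network algorithms are those of Akhil and Sundaresan [8] and of Turan and Alizadeh [9]. The first keeps a Kelly-type iteration feasible and converges asymptotically. The second keeps demands feasible for strongly concave valuations. Price adjustment is analyzed in [10]. The linear rates in [11] and [12] depend on the instance.

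Two general methods [13] can be run as feasible processes. The center-of-gravity method takes $O(P\log(1/\varepsilon))$ rounds. Projected subgradient methods take order $1/\varepsilon^2$ rounds, with an instance-dependent constant. Hochbaum and Shanthikumar [14] and Chubanov [15] exploit separability to bound running time. Dong *et al.* [16] exploit it to make the total number of subgradient calls nearly linear in $P$. None of these works determines how many rounds a feasible process needs.

Four ideas in our proofs come from elsewhere. The lower bound is a form of pointer chasing [17]. The balance between ordinary and obstructed steps resembles the width reduction of Christiano *et al.* [18], which also produces a cube root. Reweighting by reciprocals of uniform variables is used in precision sampling [19]. The halving argument behind Theorems 3 and 5 is iterative refinement, as used for example in [20].

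### B. Contributions of the Paper

Let $P$ be the total number of routes and $\varepsilon$ the tolerated relative loss of welfare. For concave, nondecreasing valuations that are additive across routes, we prove the following.

1. A modification of BE takes $O(\varepsilon^{-1}\log^2(P/\varepsilon))$ rounds on every network (Theorem 1).
2. A second deterministic feasible process takes $P^{1/3}\operatorname{polylog}(P/\varepsilon)$ rounds on every network (Theorems 2 and 3).
3. In the worst case, no deterministic feasible process beats the smaller of these bounds by more than logarithmic factors. Randomization does not improve the dependence on $1/\varepsilon$ when $P\ge\varepsilon^{-4}$ (Theorem 4).
4. A process that posts link prices and collects possibly infeasible demands takes $O(\log^2(P/\varepsilon))$ rounds (Theorem 5).

Thus learning only from feasible rates can cost an exponential slowdown. As in the stability analysis of [1], agents are assumed to follow the process. Unlike BE, our processes use memory.

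### C. Organization of the Paper

Section II gives the model and Section III the design problem. Section IV specifies the two feasible processes, and Section V states their properties. Section VI contains the lower bound and the comparison with prices. Section VII concludes. Proofs are in the Appendix.

## II. Model

Each link $e$ has a capacity $c_e>0$. Each agent has one or more routes, and each route is a nonempty set of links. We call a pair consisting of an agent and one of her routes a *flow*, and index the flows by $j=1,\dots,P$. With $A$ the binary link–flow incidence matrix, the feasible rate vectors are
$$X=\{x\in\mathbb R^P_+ : Ax\le c\}.$$
Let $a_j$ be the smallest capacity on the route of flow $j$, and let $a=(a_j)$. Inequalities between vectors are coordinatewise.

*Assumption 1:* An agent's valuation is the sum of the valuations $V_j(x_j)$ of her flows. Each $V_j:[0,a_j]\to\mathbb R$ is continuous, concave, and nondecreasing, with $V_j(0)=0$.

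We write $V_j'$ for the left derivative, or the right derivative at zero. The manager knows $A$ and $c$ but not the valuations. Define
$$W(x)=\sum_j V_j(x_j),\qquad W^*=\max_{x\in X}W(x),$$
and let $x^*$ be a maximizer. The vector $a/P$ is feasible, so concavity gives
$$W(a/P)\le W^*\le W(a)\le P\,W(a/P).\tag{1}$$

## III. Process Design Problem

*Definition 1:* In each round of a *feasible process*, the manager chooses a *trial* $x\in X$ on the basis of all earlier reports. Each flow $j$ may then report any information about $V_j$ on $[0,x_j]$, including $V_j'(x_j)$. At the end, the manager outputs an allocation in $X$. The process is *scalar* if in each round each flow reports at most one marginal valuation $V'_j(s)$, at a rate $s\le x_j$ named by the manager.

The BE process, started from messages that do not depend on the valuations, is a scalar feasible process. It remains one under any damping, momentum, or change of surrogate.

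*Definition 2:* A process is *$\varepsilon$-efficient* if its output has welfare at least $(1-\varepsilon)W^*$ for all valuations satisfying Assumption 1. Let $R(P,\varepsilon)$ be the least $R$ such that every network with at most $P$ flows admits a deterministic $\varepsilon$-efficient feasible process with at most $R$ rounds.

The problem is to determine $R(P,\varepsilon)$. Throughout, $0<\varepsilon\le 1/2$ and
$$\ell=\lceil\log_2(2P/\varepsilon)\rceil .$$

## IV. Specification of the Processes

### A. Idea Behind the Processes

With a logarithmic surrogate, BE represents $V_j$ by $w\ln x$, where $w=sV_j'(s)$ and $s$ is the most recent rate. Our first process instead takes $s$ to be the nearest previously sampled rate *below* $x$. The resulting error is at most $\ln(x/s)$ times the flow's value at a near-optimal allocation. These values sum to at most $W^*$, however the flows are coupled.

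The second process aims at high accuracy. The manager knows each valuation up to the largest rate tried so far, which we call its *record*. He averages promising allocations into an incumbent, with weights small enough to keep the incumbent below the records. Progress is obstructed when a flow's optimal rate lies far beyond its record. He therefore also tries mixtures of many promising allocations, each of which raises many records at once.

If the averaging weights grow at rate $1/H$, averaging takes about $H$ steps. The mixtures limit the number of obstructions to about $P/H^2$. These quantities balance at $H=P^{1/3}$.

### B. The Anchored Best-Estimate Process

Fix $\delta\in(0,1)$. The anchored best-estimate (ABE) process keeps, for each flow, a finite set of sampled rates at which $V_j'$ is known. An initial round samples the rates $\delta a_j/P$. Each further round has three steps.

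1. For consecutive sampled rates $s<s'$ of flow $j$, define a continuous surrogate $\phi_j$ by
$$\phi_j'(x)=\max\{sV_j'(s)/x,\;V_j'(s')\},\qquad s<x<s'.\tag{2}$$
Beyond the largest sampled rate, replace the second term by zero. The function $\phi_j$ is concave.
2. Take as the trial a maximizer $x$ of $\sum_j\phi_j(x_j)$ over $\{x\in X:x\ge\delta a/P\}$.
3. If $x_j>\delta a_j/P$, let $s$ be the largest sampled rate strictly below $x_j$. Flow $j$ reports its marginal valuation at $\sqrt{s x_j}$, which becomes a sampled rate.

The output is the average of the trials chosen in Step 2.

### C. The Explore-and-Average Process

In the explore-and-average (EA) process, a trial $x$ reveals each $V_j$ on $[0,x_j]$. Theorem 3 will reduce these reports to scalars. Set
$$H=\lceil1000\,\ell^3P^{1/3}\rceil,\qquad \Lambda=20\ell,\qquad \tau=\frac{H}{110\Lambda}\ge1.$$

The process bisects on a target welfare $v$ by means of a routine TEST$(v)$. The routine keeps records $m$, an incumbent $z$, an accumulated weight $\omega$, and a step weight $\alpha$. It first tries $a/P$ and sets
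$$m=a/P,\qquad z=0,\qquad\omega=1,\qquad\alpha=\frac1{2PH}.$$

At the start of each step, extend each $V_j$ beyond $m_j$ linearly with slope $V_j'(m_j)$, and let $\widehat W$ be the sum of the extended functions. Then $\widehat W$ is known and concave. It satisfies $\widehat W\ge W$, with equality for $x\le m$. Define
$$Y=\{x\in X:\widehat W(x)\ge v\},\qquad S_j=\omega(m_j-z_j),\qquad u_j=\frac{S_j}{H\alpha}.$$
The routine *fails* if $Y$ is empty. Otherwise it takes one of two steps.

*1) Clearing step:* This step is taken if no $y\in Y$ satisfies $y\le m+Hu$. Try a point $y\in Y$ that minimizes $\max_j(y_j-m_j)/u_j$, and update the records. The routine fails if it takes more than $H$ clearing steps.

*2) Averaging step:* Call flow $j$ *far at $x$* if $x_j\ge m_j+Hu_j/2$. Let $C$ be the convex hull of the pairs $(x,\mathbf 1_F)$, where $x\in Y$ and $F$ is any set of flows that are far at $x$. Let
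$$C'=\{(y,\beta)\in C:y\le m+Hu\}.$$
This set is nonempty, compact, and convex. With $\chi(s)=\min\{1,(2-s)^+\}$, define
$$\theta_j(y,\beta)=\chi\!\left(\frac{m_j-y_j}{u_j}\right)\chi(\tau\beta_j).$$
Choose $(y,\beta)\in C'$ such that, with $\theta=\theta(y,\beta)$,
$$\sum_j\theta_j(\beta_j'-\beta_j)\le0\qquad\text{for all }(y',\beta')\in C'.\tag{3}$$
Such a point exists by Brouwer's theorem, applied to the map that sends $(y,\beta)$ to the Euclidean projection of $(y,\beta+\theta(y,\beta))$ onto $C'$.

Say that a trial $x$ *hits* flow $j$ if $x_j\ge m_j+u_j$. Try $y$ and $O(\ell^2)$ further points of $Y$, chosen so that

- (H1) every flow with $y_j\ge m_j-2u_j$ and $\tau\beta_j\ge1$ is hit;
- (H2) at least $\frac{\tau}{32\Lambda}\sum_j\theta_j\beta_j$ flows are hit.

Lemma 2 shows that this is possible. Then update the records and set
$$z'=\frac{\omega z+\alpha y}{\omega+\alpha},\qquad\omega'=\omega+\alpha,\qquad\alpha'=(1+1/H)\alpha.\tag{4}$$
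The routine *succeeds* and returns $z$ as soon as $\omega\ge1/\varepsilon$.

## V. Properties of the Processes

All results in this section hold on every network under Assumption 1. We begin with the error of the surrogate (2).

*Lemma 1:* Let $s<x\le s'$, where $s,s'$ are consecutive sampled rates of a flow with valuation $V$, or let $s<x$ with $s$ the largest sampled rate. Let $q$ be the right-hand side of (2). Then, for every rate $y$,
$$V(y)-V(x)-q(y-x)\le V(y)\ln(x/s).$$

*Theorem 1:* ABE is a scalar feasible process. Its trials $x^1,\dots,x^t$ after the initial round satisfy
$$\frac1t\sum_{i=1}^tW(x^i)\ge\left(1-\delta-\frac{\ln(P/\delta)\log_2(t+1)}{t}\right)W^*.$$
With $\delta=\varepsilon/2$, it is $\varepsilon$-efficient after $O(\ell^2/\varepsilon)$ rounds.

The theorem also bounds the welfare lost during learning. It further gives a way to reach the equilibrium of the mechanism in [1] without single-link routes or inequality (26) of that paper. The mechanism uses a surrogate $f$. By [1, Theorem 4], it has an NE with weights $V_j'(x_j^*)/f'(x_j^*)$, maximum demands $a_j$, and prices equal to the centroid of the capacity multipliers of the surrogate problem.

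*Corollary 1:* Suppose also that the $V_j$ are differentiable, strictly concave, and strictly increasing. Run ABE for $\varepsilon=1/2,1/4,\dots$, and after each run form the messages above with the output in place of $x^*$. The weights converge to their NE values. The prices do so as well if the capacity multipliers at that NE are unique.

We turn to the EA process.

*Lemma 2:* In every averaging step, there are $O(\ell^2)$ points of $Y$ that, together with $y$, satisfy (H1) and (H2).

These conditions involve only known quantities, so the manager can select the points deterministically.

*Lemma 3:* TEST$(v)$ uses $O(P^{1/3}\ell^6)$ rounds. If it succeeds, it returns $z\in X$ with $W(z)\ge(1-\varepsilon)v$. If $v\le W^*$, it succeeds.

*Theorem 2:* There is a deterministic $\varepsilon$-efficient feasible process with $O(P^{1/3}\ell^7)$ rounds.

To shorten the reports, we replace each valuation by a model with few linear pieces.

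*Lemma 4:* Let $h$ be continuous and concave on an interval containing $0$, with $h(0)=0$. Suppose a supergradient is given at each point of a finite set $G\ni0$. Let $g(s)$ be the one given at the point of $G$ that is nearest to $s$ among those between $0$ and $s$. Define $\psi(y)=\int_0^y g(s)\,ds$. Then $\psi$ is concave and $\psi\ge h$.

Suppose further that $g$ and $h'$ lie in $[0,K]$ almost everywhere within distance $\eta$ of $0$. Suppose also that $G$ has a point between $s/2$ and $s$ for almost every $s$ between $0$ and $y$ with $|s|\ge\eta$. Then
$$\psi(y)\le2h(y/2)+\eta K.$$

*Theorem 3:* There is a deterministic $\varepsilon$-efficient scalar feasible process with $O(P^{1/3}\ell^9)$ rounds.

## VI. The Cost of Feasibility

### A. A Lower Bound for Feasible Processes

Consider agents arranged in layers, each layer sharing one link. One hidden agent in each layer values the whole link. The others look identical to her at small rates, so a feasible trial can test only a few agents per layer. Further links make a good allocation follow the hidden agents from layer to layer.

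*Theorem 4:* Let $n=\min\{1/\varepsilon,P^{1/3}\}$. There is a network with unit capacities and at most $P$ single-route agents on which every deterministic $\varepsilon$-efficient feasible process needs, in the worst case, at least
$$\frac{n}{12\log_2(2n)}-2$$
rounds. For randomized feasible processes that attain welfare $(1-\varepsilon)W^*$ with probability at least $1/2$ for every profile, the same holds with $n=\min\{1/\varepsilon,P^{1/4}\}$ and $18$ in place of $12$. Both bounds hold even for differentiable, strictly concave, strictly increasing valuations.

Theorems 1–4 answer (Q1).

*Corollary 2 (Optimal speed):* Under Assumption 1, with $n=\min\{1/\varepsilon,P^{1/3}\}$,
$$\frac{n}{12\log_2(2n)}-2\le R(P,\varepsilon)\le O(n\,\ell^7).$$
The same bounds hold for scalar processes, with $\ell^9$ in place of $\ell^7$.

### B. Comparison With Link Prices

In each round of a *price process*, the manager posts link prices $\lambda\ge0$. Flow $j$ faces the route price $q_j(\lambda)=(A^{\mathsf T}\lambda)_j$ and reports any maximizer of $V_j(x)-q_j(\lambda)x$ over $[0,a_j]$. The manager sees each flow's demand. The demands need not be jointly feasible.

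*Theorem 5:* Under Assumption 1, suppose the manager has learned $W(a/P)$ in one preliminary round. On every network, there is a deterministic price process that outputs a feasible allocation with welfare at least $(1-\varepsilon)W^*$ after $O(\ell^2)$ rounds.

This answers (Q2). For $P=\lceil\varepsilon^{-4}\rceil$, link prices need $O(\log^2(1/\varepsilon))$ rounds. Feasible processes, even randomized ones, need $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$ rounds in the worst case.

## VII. Conclusion

For concave, nondecreasing valuations that are additive across routes, deterministic feasible tatonnement takes $\min\{1/\varepsilon,P^{1/3}\}$ rounds in the worst case, up to logarithmic factors. Link prices can be exponentially faster.

Three questions remain open. The EA process uses a fixed point, and we do not give a polynomial-time implementation of it. For randomized processes, the optimal exponent of $P$ is only shown to lie between $1/4$ and $1/3$. Finally, our upper bounds do not cover valuations that are not additive across routes.

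## Appendix

### A. Proof of Lemma 1

Let $g=V'(s)$ and $I=V(s)-gs$. Concavity and $V(0)=0$ give $I\ge0$ and $V(y)\le I+gy$.

We claim that $V(x)-qx\ge I$. If $q=gs/x$, this follows from $V(x)\ge V(s)$. Otherwise $q=V'(s')\le g$. The function $t\mapsto V(t)-qt$ is then nondecreasing on $[0,s']$, so $V(x)-qx\ge V(s)-qs\ge I$.

In both cases $qy\ge(s/x)gy\ge(s/x)(V(y)-I)$. Hence
$$V(y)-qy-(V(x)-qx)\le(1-s/x)(V(y)-I)\le V(y)\ln(x/s).\qquad\blacksquare$$

### B. Proof of Theorem 1

Each report is made at a rate no larger than the trial rate, so ABE is scalar and feasible. Let $y=(1-\delta)x^*+\delta a/P$. This point is admissible in Step 2, and $W(y)\ge(1-\delta)W^*$.

Fix a round with trial $x$. Let $d_j=\ln(x_j/s)$, with $s$ as in Step 3, and let $d_j=0$ if $x_j=\delta a_j/P$. Let $q_j$ be the right derivative of $\phi_j$ at $x_j$ if $y_j\ge x_j$, and the left derivative otherwise. Optimality of $x$ gives $\sum_jq_j(y_j-x_j)\le0$.

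Either $q_j$ is the slope in Lemma 1, or $x_j$ is a sampled rate and $q_j=V_j'(x_j)$. In the second case $V_j(y_j)-V_j(x_j)-q_j(y_j-x_j)\le0$. Summing over flows gives
$$W(y)-W(x)\le\sum_jV_j(y_j)\,d_j.\tag{5}$$

On a logarithmic scale, the sampled rates of flow $j$ divide $[\delta a_j/P,a_j]$ into pieces with lengths $L_i$ summing to $L=\ln(P/\delta)$. Consider $\sum_iL_i\log_2(L/L_i)$. It starts at zero and is at most $L\log_2(t+1)$ after $t$ rounds.

Step 3 cuts a part of length $d_j/2$ from a piece of length $L_i\ge d_j$. This raises the sum by $L_ih_2(d_j/(2L_i))$, where $h_2$ is the binary entropy. The increase is at least $d_j$, because $h_2(p)\ge2p$ for $p\le1/2$. Thus the values $d_j$ of the first $t$ rounds sum to at most $L\log_2(t+1)$.

Summing (5) over rounds proves the inequality in the theorem. By concavity, the welfare of the output is at least the average welfare of the trials. ∎

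### C. Proof of Corollary 1

The maximizer $x^*$ is unique and $X$ is compact, so the outputs converge to $x^*$. Differentiable concave functions have continuous derivatives, so the weights converge.

The zero allocation satisfies the capacity constraints strictly. Hence the capacity multipliers remain bounded as the weights converge, and every limit of multipliers is a multiplier of the limiting problem. If that multiplier is unique, the centroids converge to it. ∎

### D. Proof of Lemma 2

By Carathéodory's theorem, write $(y,\beta)=\sum_{i=1}^k\mu_i(x^i,\mathbf 1_{F_i})$ as a convex combination of generating pairs of $C$, with $k\le2P+1\le2^\ell$. Take independent $U_i$, uniform on $(0,1]$, and define
$$\zeta_i=\frac{\mu_i}{U_i},\qquad\xi=\frac{\sum_i\zeta_ix^i}{\sum_i\zeta_i}\in Y.$$

For any probability vector $(p_i)$, Markov's inequality applied to $\sum_i\min\{p_i/U_i,\Lambda\}$ gives
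$$\Pr\Big[\sum_i\frac{p_i}{U_i}>\Lambda\Big]\le\frac1\Lambda\sum_ip_i\Big(1+\ln\frac\Lambda{p_i}\Big)\le\frac{1+\ln(k\Lambda)}\Lambda\le\frac14.\tag{6}$$

We show that every flow $j$ with $y_j\ge m_j-2u_j$ satisfies
$$\Pr[\,y\text{ or }\xi\text{ hits }j\,]\ge\frac{\min\{1,\tau\beta_j\}}{32\Lambda}.\tag{7}$$
We may assume $\beta_j>0$ and $y_j<m_j+u_j$. Put $b_i=x_j^i-y_j$ and $D=(H/2-1)u_j$. The indices with $b_i\ge D$ have total weight at least $\beta_j$. Since $\sum_i\mu_ib_i=0$, we can define
$$\bar b=\sum_i\mu_ib_i^+=\sum_i\mu_ib_i^->0,\qquad\rho=\max\{D/\tau,\,2\Lambda\bar b\},\qquad I=\Big\{i:b_i\ge\frac\rho{4\Lambda}\Big\}.$$

For $i\in I$, let $E_i$ be the event $\rho\le\zeta_ib_i\le2\rho$. Since $\mu_ib_i\le\rho$, its probability is $\mu_ib_i/(2\rho)$. These probabilities sum to at most $1/4$.

Let $G_i$ be the event that no other $E_{i'}$ occurs and that
$$\sum_{i'\ne i}\zeta_{i'}\le\Lambda,\qquad\sum_{i'}\zeta_{i'}b_{i'}^-\le\Lambda\bar b.$$
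This event is independent of $U_i$. By (6), its probability is at least $1/4$. The events $E_i\cap G_i$ are disjoint. On $E_i\cap G_i$ we have $\zeta_i\le8\Lambda$, and therefore
$$\xi_j-y_j\ge\frac{\rho-\Lambda\bar b}{9\Lambda}\ge\frac{D}{18\Lambda\tau}\ge3u_j.$$
So $\xi$ hits $j$ with probability at least $\sum_{i\in I}\mu_ib_i/(8\rho)$.

If $\rho=2\Lambda\bar b$, the threshold defining $I$ is $\bar b/2$, so $\sum_{i\in I}\mu_ib_i\ge\bar b/2$. The probability is then at least $1/(32\Lambda)$. If $\rho=D/\tau$, the sum is at least $\beta_jD$, and the probability is at least $\tau\beta_j/8$. This proves (7).

By (7), $y$ and $32\Lambda\ell$ independent copies of $\xi$ violate (H1) with probability at most $P\exp(-\ell)<1$. Some outcome therefore satisfies (H1).

Next, $\theta_j>0$ implies $y_j\ge m_j-2u_j$, and $\tau\theta_j\beta_j\le\min\{1,\tau\beta_j\}$ for every $j$. By (7), the expected number of flows hit by $y$ or $\xi$ is at least the number required in (H2). One further outcome of $\xi$ therefore secures (H2). ∎

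### E. Proof of Lemma 3

Primes denote values after a step.

*Step 1: Invariants and round count.* By (4), $\omega-H\alpha$ is constant, so $\omega\ge H\alpha$. In an averaging step,
$$\alpha(y-m)\le S=\omega(m-z),$$
which gives $z'\le m$. Hence
$$\omega'W(z')=\omega'\widehat W(z')\ge\omega W(z)+\alpha v.$$
By induction, $z\in X$ and $\omega W(z)\ge(\omega-1)v$. This proves the guarantee on success.

In an averaging step,
$$S'=S+\omega(m'-m)+\alpha(m'-y),\tag{8}$$
and $m'\ge y$ because $y$ is tried. In a clearing step, (8) holds without its last term. Thus $S$ never decreases. A hit on flow $j$ at least doubles $S_j$, since $\omega u_j\ge S_j$.

We always have $\omega\le2/\varepsilon$, so $a_j/P\le S_j\le2a_j/\varepsilon$. Counting each flow at most once per step, there are at most $P\ell$ hits in total.

After $t$ averaging steps, $\omega\ge H\alpha\ge2^{t/H}/(2P)$. There are therefore at most $H\ell$ averaging steps. The routine uses $O(H\ell^3)=O(P^{1/3}\ell^6)$ rounds.

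*Step 2: A potential.* Assume $v\le W^*$. Then $x^*\in Y$ at every step, so it remains only to bound the number of clearing steps. Define
$$r_j=\frac{\alpha(x_j^*-m_j)^+}{S_j},\qquad\varphi(r)=\ln(1+r^\ell),\qquad\Phi=\sum_j\varphi(r_j).$$
Flow $j$ is far at $x^*$ exactly when $r_j\ge1/2$. Initially $r_j\le1/2$, so $\Phi\le P2^{-\ell}\le1$.

In an averaging step, $r_j'\le(1+1/H)(S_j/S_j')r_j$. Put $\kappa=2\ell/H$, which is at least $(1+1/H)^\ell-1$. Then
$$\varphi(r_j')-\varphi(r_j)\le\kappa\frac{r_j^\ell}{1+r_j^\ell}\le\kappa\min\{1,\,r_j^\ell,\,\varphi(r_j)\}.\tag{9}$$

Call a step *obstructed* if some flow satisfies $x_j^*\ge y_j\ge m_j+Hu_j$. For that flow, $r_j\ge1$, and (8) gives $S_j'\ge(1+H)S_j$. Thus $r_j'\le r_j/2$, and $\varphi(r_j)$ falls by at least $\ln(2/(1+2^{-\ell}))>1/4$.

*Step 3: The effect of each step.* There are three cases.

(a) Every clearing step is obstructed. Otherwise $x_j^*<y_j$ for every flow attaining the maximum in that step, and a short move toward $x^*$ would lower the maximum. No $r_j$ increases in a clearing step. Hence $\Phi'\le\Phi-1/4$.

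(b) In an obstructed averaging step, (9) gives $\Phi'\le\Phi-1/4+\kappa\Phi$.

(c) Consider an unobstructed averaging step in which $k$ flows are hit. Let $F$ be the set of flows that are far at $x^*$. Whenever $y_j=m_j+Hu_j$, we have $x_j^*<y_j$. A short move from $(y,\beta)$ toward $(x^*,\mathbf 1_F)$ therefore stays in $C'$. By (3) and (H2),
$$\sum_{j\in F}\theta_j\le\sum_j\theta_j\beta_j\le\frac{32\Lambda k}\tau.$$

Suppose $\theta_j<1$. Then either $y_j<m_j-u_j$, or $j$ is hit by (H1). In both cases (8) gives $S_j'\ge(1+1/H)S_j$, so $r_j$ does not increase.

At most $32\Lambda k/\tau$ flows in $F$ have $\theta_j=1$, and each adds at most $\kappa$ to $\Phi$. By (9), the flows outside $F$ add at most $\kappa P2^{-\ell}\le\kappa$ together. Hence
$$\Phi'\le\Phi+\kappa(1+32\Lambda k/\tau).$$

*Step 4: Conclusion.* By Step 1, the initial value of $\Phi$ and all increases in case (c) total at most
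$$\bar\Phi=1+\kappa\Big(H\ell+\frac{32\Lambda P\ell}\tau\Big).$$
The choice of $H$ gives
$$\kappa\bar\Phi\le\frac{2\ell}H+\frac{4\ell^3}H+\frac{6\cdot10^6\,\ell^5P}{H^3}<\frac14.$$
By induction, $\Phi\le\bar\Phi$ throughout, and steps of type (b) never increase $\Phi$. Since $\Phi\ge0$, there are at most $4\bar\Phi<1/\kappa\le H$ clearing steps. The routine succeeds. ∎

### F. Proof of Theorem 2

One trial reveals $W_0=W(a/P)$. By (1), $W^*\in[W_0,PW_0]$. Run TEST at the midpoint of this interval. Move the lower endpoint to the midpoint after a success, and the upper endpoint after a failure.

By Lemma 3, the upper endpoint remains at least $W^*$. The manager always holds an allocation whose welfare is at least $1-\varepsilon$ times the lower endpoint. After $\ell$ tests, the interval has length at most $\varepsilon W^*$. The allocation held then has welfare at least $(1-2\varepsilon)W^*$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

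### G. Proof of Lemma 4

The function $g$ is nonincreasing, so $\psi$ is concave. Almost everywhere, $g(s)\ge h'(s)$ for $s>0$ and $g(s)\le h'(s)$ for $s<0$. Hence $\psi\ge h$.

Next, $2h(y/2)=\int_0^yh'(s/2)\,ds$. For $|s|\ge\eta$ in the range of integration, the hypothesis on $G$ gives, almost everywhere, $g(s)\le h'(s/2)$ if $s>0$ and $g(s)\ge h'(s/2)$ if $s<0$. For $|s|<\eta$, the two integrands differ by at most $K$. Integration completes the proof. ∎

### H. Proof of Theorem 3

Let $\delta=\varepsilon/10$. Start at $z=a/P$ and perform $\ell$ phases. Each phase replaces $z$ by $(z+x)/2$ for some $x\in X$, so $z\ge2^{-\ell}a/P$ throughout.

In a phase, apply Lemma 4 to $h_j(y)=V_j(z_j+y)-V_j(z_j)$. Let $G_j$ consist of $0$ and those points $\pm2^k\delta z_j$, $k\ge0$, that lie in $(-z_j,a_j-z_j]$. Then $|G_j|=O(\ell)$. We may take $\eta=\delta z_j$ and $K=2V_j(z_j)/z_j$. With $\Psi(x)=\sum_j\psi_j(x_j-z_j)$, we obtain
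$$W(x)-W(z)\le\Psi(x)\le2\Big[W\Big(\frac{x+z}2\Big)-W(z)\Big]+2\delta W^*.\tag{10}$$

The function $\Psi-\Psi(0)$ is a welfare function satisfying Assumption 1. By (10), its maximum over $X$ is at most $3W^*$. Apply Theorem 2 to it with accuracy $\delta$.

A trial $x$ for this function requires only the slopes of $V_j$ at grid rates up to $\max\{z_j,x_j\}$. The manager obtains them in $O(\ell)$ scalar rounds with trials $z$ and $x$. A phase thus takes $O(P^{1/3}\ell^8)$ rounds.

Let $\Delta=W^*-W(z)$. The output $x$ of Theorem 2 satisfies $\Psi(x)\ge\Delta-3\delta W^*$. By (10), the loss at $(z+x)/2$ is at most $(\Delta+5\delta W^*)/2$. After $\ell$ phases, the loss is at most $(2^{-\ell}+5\delta)W^*\le\varepsilon W^*$. ∎

### I. Proof of Theorem 4

*Step 1: The network.* For the deterministic bound, let $k$ be the least integer with $2^k\ge2n^2$. Put $B=\lfloor n/(6k)\rfloor$ and $M=kB$. If $B<2$, the claimed bound is negative and there is nothing to prove.

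Agents are pairs $(i,w)$, with a layer $i\in\{1,\dots,M\}$ and a word $w\in\{0,1\}^k$. The two *successors* of a word are obtained by deleting its first bit and appending a bit. In layer 1, keep only the successors of $w^0=0^k$. There are at most $M2^k\le P$ agents.

There are two kinds of links, all of unit capacity.

- For each layer, one link is shared by all its agents.
- For each agent $(i,w)$ with $i<M$, one link is shared by her and by all agents $(i+1,w')$ for which $w'$ is not a successor of $w$.

Join each agent's links into a directed path by private unit-capacity links. These add no constraint.

*Step 2: The valuations.* A *chain* is a sequence $w^0,w^1,\dots,w^M$ in which each word is a successor of the previous one. Let $\eta=1/(8M)$. Fix a differentiable, concave, nondecreasing function $b\le2\eta$ with $b(x)=x$ on $[0,\eta]$.

Given a chain, its agents $(i,w^i)$ have valuation $x+\eta(1-\exp(-x))$. All other agents have valuation $b(x)+\eta(1-\exp(-x))$. These valuations are differentiable, strictly concave, and strictly increasing. Giving rate one to the chain and zero to everyone else is feasible, so $W^*\ge M$.

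Consider any feasible allocation, and let $y_i$ be the rate of $(i,w^i)$. The exponential terms contribute at most $\eta M=1/8$. Apart from them, layer 1 contributes at most $y_1+2\eta$. Because of the link attached to $(i,w^i)$, layer $i+1$ contributes at most $y_{i+1}+2\eta+1-y_i$. Summing gives
$$W\le M-1+y_M+\tfrac38.$$
Thus an allocation with $y_M\le\eta$ has welfare at most $M-1/2$. Its relative loss is at least $1/(2M)>\varepsilon$.

Say that a trial *exposes* an agent if her rate exceeds $\eta$. A trial exposes at most $8M$ agents per layer. An unexposed agent's report does not depend on whether she is in the chain.

*Step 3: Deterministic processes.* Suppose a process uses at most $B-2$ rounds. Pad it to exactly that number, and regard its output as trial $B-1$.

Divide the layers into $B$ consecutive blocks of $k$ layers. Within a block, a chain is determined by the word $w$ preceding the block and the word $w'$ ending it, and $w'$ is arbitrary. Each agent of the block lies on a fraction $2^{-k}$ of the pairs $(w,w')$.

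Call a pair *spoiled* by a set of trials if one of its agents is exposed in one of them. The fraction of spoiled pairs in a block never exceeds
$$k\cdot8MB\cdot2^{-k}=8M^22^{-k}\le1/9.$$
Call $w$ *light* for a block if at most one third of the pairs $(w,w')$ are spoiled. By Markov's inequality, at least two thirds of the words are light.

We build the chain while the process runs. Before trial $t$, it is fixed through block $t-1$, and its last word $w$ is light for block $t$ with respect to the earlier trials. This holds for $t=1$. After seeing trial $t$, choose $w'$ such that

- $(w,w')$ is not spoiled by trials $1,\dots,t-1$;
- $w'$ is light for block $t+1$ with respect to trials $1,\dots,t$.

Each condition excludes at most one third of the words, so a choice exists. Fix block $t$ accordingly. Answer trial $t$ with the valuations now fixed for blocks $1,\dots,t$, and treat all later agents as outside the chain.

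After trial $B-1$, complete the chain by an unspoiled pair in block $B$. Every answer is consistent with the completed chain, and the output has $y_M\le\eta$. The process is therefore not $\varepsilon$-efficient.

At least $B-1\ge n/(6k)-2$ rounds are needed. Since $k\le2\log_2(2n)$, the first bound follows.

*Step 4: Randomized processes.* Now let $n=\min\{1/\varepsilon,P^{1/4}\}$, and let $k$ be the least positive integer with $2^k\ge n^3$. Define $B$, $M$, and the network as before. Again $M2^k\le P$, and now $k\le3\log_2(2n)$.

Choose the appended bits of the chain independently and uniformly. Call trial $t$ *lucky* if it exposes a chain agent in a block after block $t$. As long as no earlier trial was lucky, trial $t$ equals a function of the process's random choices and the first $t-1$ blocks of the chain. Given these, each chain word after block $t$ is uniform.

The probability that any of the $B-1$ trials is lucky is therefore at most
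$$B\cdot M\cdot8M\cdot2^{-k}\le8M^3/n^3<1/2.$$
If none is lucky, the output has $y_M\le\eta$. Hence, for some fixed chain, a process with at most $B-2$ rounds fails with probability above $1/2$. ∎

### J. Proof of Theorem 5

*Step 1: The dual problem.* Let $B=P\,W(a/P)$. By (1), $W(a)\le B\le PW^*$. We may assume $B>0$. Define
$$\pi_j(q)=\max_{0\le x\le a_j}\{V_j(x)-qx\},\qquad D(\lambda)=c\cdot\lambda+\sum_j\pi_j(q_j(\lambda)).$$
Strong duality gives $\min_{\lambda\ge0}D=W^*$. Since $\pi_j\ge0$, a minimizer lies in
$$Q=\{\lambda\ge0:c\cdot\lambda\le B\}.$$
On $Q$ we have $a_jq_j(\lambda)\le B$.

Choose one link of smallest capacity on each route. Let $\nu_e=1/c_e$ on the chosen links and $\nu_e=0$ elsewhere. Then $1\le a_jq_j(\nu)\le P$. Put
$$n=\lceil\log_2(5P^3/\varepsilon)\rceil,\qquad E=P^2B2^{-n}\le\varepsilon W^*/5.$$

*Step 2: The phases.* Start at $\lambda=0$. In a phase, post the price vectors
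$$\lambda,\qquad(1-2^{-k})\lambda,\qquad\lambda+2^{-k}B\nu\qquad(k=0,\dots,n).$$
Write $q_j=q_j(\lambda)$. The reported demands are supergradients of the concave function $h_j(y)=\pi_j(q_j)-\pi_j(q_j+y)$ on $[-q_j,\infty)$.

Lemma 4 applies for $-q_j\le y\le B/a_j$, with $K=a_j$ and $\eta=PB2^{-n}/a_j$. Using its models $\psi_j$, define
$$\Psi(\lambda')=c\cdot(\lambda-\lambda')+\sum_j\psi_j(q_j(\lambda')-q_j).$$
For $\lambda'\in Q$,
$$D(\lambda)-D(\lambda')\le\Psi(\lambda')\le2\Big[D(\lambda)-D\Big(\frac{\lambda+\lambda'}2\Big)\Big]+E.$$

Let $\Gamma=\max_Q\Psi$ and $\Delta=D(\lambda)-W^*$. Then $\Delta\le\Gamma\le2\Delta+E$. Move $\lambda$ halfway to a maximizer of $\Psi$ on $Q$. The new value of $\Delta$ is at most $(\Delta+E)/2$.

Initially $\Delta\le B$, so $\Delta\le2E$ after $n$ phases. In phase $n+1$ we therefore have $\Gamma\le5E\le\varepsilon W^*$. The process has used $O(n^2)=O(\ell^2)$ rounds.

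*Step 3: The allocation.* In that last phase, define
$$\gamma_j(x)=\sup_{y\ge-q_j}\{\psi_j(y)-xy\}.$$
Each $\psi_j$ is concave and piecewise linear with slopes in $[0,a_j]$. Hence $\psi_j(y)=\min_{0\le x\le a_j}\{\gamma_j(x)+xy\}$. Moreover, $\psi_j\ge h_j$ and $V_j(x)=\inf_{q\ge0}\{\pi_j(q)+qx\}$, so
$$\gamma_j(x)\ge\pi_j(q_j)+q_jx-V_j(x).$$

By linear programming duality, the manager can find $x$ with $0\le x\le a$ such that
$$\Gamma=\sum_j\gamma_j(x_j)+\max_{\lambda'\in Q}(\lambda-\lambda')\cdot(c-Ax).$$
The maximum equals $\lambda\cdot(c-Ax)+B\sigma$, where $\sigma=\max_e((Ax)_e/c_e-1)^+$. It follows that $\Gamma\ge D(\lambda)-W(x)+B\sigma$.

The manager outputs $x/(1+\sigma)$, which is feasible. Since $W(x)\le B$, concavity gives
$$W\Big(\frac x{1+\sigma}\Big)\ge\frac{W(x)}{1+\sigma}\ge W(x)-B\sigma\ge W^*-\Gamma\ge(1-\varepsilon)W^*.\qquad\blacksquare$$
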